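# Compressed Decentralized Learning with Error Feedback in Instalments: Exact Memory Thresholds for Undamped Gossip

Claude

*Autonomous unpublished manuscript*

## Abstract

Error feedback can destabilize decentralized learning. The usual remedy damps the gossip step. The recent DEFD-PSGD algorithm keeps the gossip step and discounts the error instead, so that part of every compression error is lost. We ask whether the error can be repaid in full, in instalments, and at what cost. We propose *Instalment Error-Feedback Decentralized Parallel Stochastic Gradient Descent (IEFD-PSGD)*, in which each node keeps $K$ moving averages of its error. One schedule of instalments then works on every network and for every compressor, biased or not, with relative squared error $\beta<\cos^2\frac{\pi}{2K+2}$. This threshold is exact: above it, every linear time-invariant schedule with $K$ buffers fails. We also find the exact threshold when the eigenvalues of the mixing matrix are at least a given $\lambda$. With unlimited memory, the shortest possible repayment time is $\exp\big((1+o(1))\frac{\pi\arccos\lambda}{2\sqrt{1-\beta}}\big)$ as $\beta\to1$. For smooth nonconvex objectives, the leading term and the heterogeneity term of our convergence bound are those of uncompressed decentralized SGD.

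## 1 Introduction

In decentralized learning, nodes alternate between local stochastic gradient steps and averaging with their neighbors (Lian et al., 2017). To save bandwidth, a node can transmit a compressed version of the change in its model (Tang et al., 2018). Biased compressors such as top-$k$ are usually combined with error feedback, which adds the untransmitted part to the next message (Stich et al., 2018).

**General Challenges.** Gossip already reacts to compression errors, so feeding them back as well can make the network overshoot. CHOCO-SGD prevents this with a small consensus step size (Koloskova et al., 2019), which weakens the averaging needed for heterogeneous data. DEFD-PSGD (Anonymous, n.d.) leaves the mixing matrix undamped and multiplies the error by a discount $\gamma$. Its analysis requires an unbiased compressor whose error $\beta$ shrinks with the square of the spectral gap.

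**Motivating Example.** Consider a large ring with weights $(\frac14,\frac12,\frac14)$. For $\beta>1/9$, no discount is safe. If $\gamma\ne1$, a biased compressor can move the limit away from the optimum, however small the learning rate. If $\gamma=1$, the iterates can diverge exponentially. However, two extra vectors per node, used to spread the repayment over time, give convergence for all $\beta<0.907$ on rings of every size. This range includes top-10% compression.

This leads to the following question:

*How much memory, and how much time, does a node need to repay its compression errors in full without destabilizing undamped gossip?*

There are two difficulties. *First*, a large network has modes at all time scales, and a slower repayment only moves the overshoot to a slower mode. We handle this with several separated time scales whose weights come from a chain of circles inscribed in an ellipse. *Second*, an exact converse must cover all filters, including those with complex poles and signed weights. We obtain it by a counting argument based on Descartes' rule of signs.

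**Our Contributions.**

1. We propose IEFD-PSGD, which sends one message per iteration and supports every contractive compressor without a consensus step size (Theorems 1 and 2).
2. We determine the exact compression threshold for every number of buffers and every lower bound on the spectrum (Theorem 2).
3. We show that the repayment time must be exponential in $1/\sqrt{1-\beta}$ on large networks, and we find the sharp constant in the exponent (Theorem 3).

## 2 Related Works

Filtering past errors is an established idea in centralized training. Wu et al. (2018) let the error decay, and Abdi & Fekri (2020) release only part of the stored error at each step. Chen et al. (2020) and Tang et al. (2021) use low-pass filters. Moayedikia (2027) quantifies the bias caused by decay, the effect behind the first half of our Proposition 1. Berg Thomsen et al. (2026) give tight rates for error feedback with a server. These works have no gossip loop.

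In decentralized learning, DCD-PSGD (Tang et al., 2018) and DEFD-PSGD are undamped, but their guarantees cover only mild unbiased compression. PowerGossip (Vogels et al., 2020) uses linear compressors on the edges. CHOCO-SGD, DEF-ATC (Nassif et al., 2024), MoTEF (Islamov et al., 2024) and CED-EF (Alghunaim & Yuan, 2026) allow general biased compressors and damp the gossip step. To our knowledge, neither the memory nor the time needed to avoid damping has been determined before.

We borrow the small-gain argument (Zames, 1966) and virtual iterates (Stich et al., 2018). Geometrically spaced filters and filters of complex order appear in Oustaloup et al. (2000). Our time bound is in the spirit of the gain–phase relation of Bode (1945). Our memory bound was suggested by the Grace–Walsh–Szegő theorem and uses a classical way of counting zeros in sectors (see Rahman & Schmeisser, 2002).

## 3 Problem Formulation

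**Objective Function.** The $n\ge2$ nodes minimize $f(x)=\frac1n\sum_if_i(x)$ over $\mathbb R^N$, where $f_i(x)=\mathbb E_\xi F_i(x;\xi)$. We measure stationarity at the local models:
$$\mathcal R_T=\frac1{nT}\sum_{t=0}^{T-1}\sum_{i=1}^n\mathbb E\|\nabla f(x_t^i)\|^2 .$$

**Decentralized Setting.** The mixing matrix $W$ is symmetric and doubly stochastic, with eigenvalues $1=\lambda_1\ge\dots\ge\lambda_n$ and $\rho=\max\{|\lambda_2|,|\lambda_n|\}<1$. For $\lambda\in[-1,1)$, let $\mathcal W_\lambda$ be the set of such matrices, of all sizes, with $\lambda_n\ge\lambda$. Thus $\mathcal W_{-1}$ contains all networks.

**Repayment Schedules.** A *schedule* is an absolutely summable real sequence $(\gamma_k)_{k\ge0}$, written as $\Gamma(z)=\sum_k\gamma_kz^k$. Starting from $x_0^i=x_0$ and $e_0^i=0$, node $i$ computes
$$
\begin{aligned}
b_t^i&=\sum_lw_{il}x_t^l-x_t^i-\eta\nabla F_i(x_t^i;\xi_t^i)+\sum_{k=0}^t\gamma_ke_{t-k}^i,\\
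v_t^i&=C_t^i(b_t^i),\qquad e_{t+1}^i=b_t^i-v_t^i,\qquad x_{t+1}^i=x_t^i+v_t^i .
\end{aligned}\tag{1}
$$
DCD-PSGD is the case $\Gamma\equiv0$, and DEFD-PSGD is the case $\Gamma\equiv\gamma$.

A schedule has *order at most $K$* if $\Gamma$ is a ratio of polynomials of degree at most $K$. This includes every schedule that a linear time-invariant recursion with scalar coefficients computes from $e_t^i$ and $K$ further stored vectors, which we call *buffers*.

After $k$ instalments, the unpaid fraction of an error is $d_k=1-\sum_{l<k}\gamma_l$. The *repayment time* is $\tau=\sum_{k\ge0}|d_k|$. Ordinary error feedback has $\tau=1$, and $\tau<\infty$ implies full repayment, $\Gamma(1)=1$.

## 4 IEFD-PSGD Algorithm

### 4.1 Proposed Algorithm

Fix $\lambda\in[-1,1)$ and $K\ge0$. Put
$$S=\frac{1-\lambda}2,\qquad\Theta(\psi)=\arccos\big(1-S(1+\cos\psi)\big).$$
On $[0,\pi/2]$ the function $\Theta$ is positive and decreasing, and $\Theta(\pi/2)\le\pi/2$. Hence there is a unique $\psi_K\in(0,\pi/2]$ with
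$$(2K+1)\psi_K=\Theta(\psi_K),\qquad\text{and we set}\quad\beta_K=\cos^2\psi_K .\tag{2}$$
For a compression level $\beta<\beta_K$, define
$$\delta=\frac{1-\sqrt{\beta/\beta_K}}{12},\quad g_j=\frac{\cos((2j+1)\psi_K)}{\cos\psi_K},\quad h_j=\Big(\frac2\delta\Big)^{2(K+1-j)},\quad\alpha_j=\frac2{1+h_j}.\tag{3}$$

**Algorithm 1: IEFD-PSGD at node $i$**

**Initialize:** $x_0^i=x_0$, $e_0^i=0$, and $m_0^{i,j}=0$ for $j=1,\dots,K$.

**For** $t=0,\dots,T-1$:

1. $m_{t+1}^{i,j}\leftarrow(1-\alpha_j)m_t^{i,j}+\alpha_je_t^i$ for $j=1,\dots,K$.
2. $r_t^i\leftarrow g_Ke_t^i+\frac12\sum_{j=1}^K(g_{j-1}-g_j)(m_t^{i,j}+m_{t+1}^{i,j})$.
3. $b_t^i\leftarrow\sum_lw_{il}x_t^l-x_t^i-\eta\nabla F_i(x_t^i;\xi_t^i)+r_t^i$.
4. $v_t^i\leftarrow C_t^i(b_t^i)$ and $e_{t+1}^i\leftarrow b_t^i-v_t^i$. Send $v_t^i$ to the neighbors.
5. $x_{t+1}^l\leftarrow x_t^l+v_t^l$ for $l=i$ and for each neighbor $l$.

**Computation and Communication.** Only Lines 1 and 2 differ from DEFD-PSGD, and both are local. They realize the order-$K$ schedule
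$$\Gamma(z)=g_K+\sum_{j=1}^K\frac{g_{j-1}-g_j}{1+h_jp},\qquad p=\frac{1-z}{1+z}.\tag{4}$$
The immediate weight $g_K$ can be negative. For $\lambda=-1$ and $K=2$, the node subtracts its latest error and adds two moving averages, each with weight one.

**Model Update.** Line 5 keeps exact copies of the neighbors' models, as in DCD-PSGD.

### 4.2 Convergence Analysis

**Assumption 1.** *The matrix $W$ is as in Section 3, and:*

- *Smoothness: each $\nabla f_i$ is $L$-Lipschitz, and $f^*=\inf f>-\infty$.*
- *Gradient noise: given the past, the stochastic gradients are independent and unbiased, with variance at most $\sigma^2$.*
- *Heterogeneity: $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\epsilon^2$ for all $x$.*
- *Compression: given the past and the input $b$, $\mathbb E\|b-C_t^i(b)\|^2\le\beta\|b\|^2$, where $0<\beta<1$.*

For a given $\beta$, a schedule is *convergent on $W$* if $\mathcal R_T\to0$ for every problem satisfying Assumption 1 and all learning rates $\eta=\eta_T$ with $\eta_T\to0$ and $T\eta_T\to\infty$. It is convergent on $\mathcal W_\lambda$ if it is convergent on every member.

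Along an eigenvector of $W$ with eigenvalue $\ell$, past errors enter new messages through the filter
$$Q_\ell(z)=\frac{1-\ell+(1-z)\Gamma(z)}{1-\ell z},\qquad Q_1=\Gamma .$$
We write $\|\cdot\|_\infty$ for the supremum on the unit circle. Our first result applies to any schedule.

**Theorem 1.** *Let Assumption 1 hold. Suppose $\tau<\infty$ and $\chi:=1-\sqrt\beta\max_j\|Q_{\lambda_j}\|_\infty>0$. Put $\kappa=2/(1+\lambda_n)$ and $A=\kappa^2\tau/\chi$. If $\eta L\le\min\{\frac{\chi(1-\rho)}4,\frac1{16A}\}$ and $T\ge4A^2$, then*
$$\mathcal R_T\le\frac{4(f(x_0)-f^*)}{\eta T}+\frac{2\eta L\sigma^2}n+256\eta^2L^2\left(\frac{\epsilon^2}{(1-\rho)^2}+\frac{\sigma^2}{1-\rho}+A^2\sigma^2\right).\tag{5}$$

Both hypotheses on the schedule are close to necessary.

**Proposition 1.** *Suppose that $\Gamma(1)\ne1$, or that $\sqrt\beta\|Q_\ell\|_\infty>1$ for an eigenvalue $\ell<1$ of $W$. Then there is a problem satisfying Assumption 1, with convex quadratic losses on $\mathbb R^2$ and a fixed deterministic compressor, on which $\liminf\mathcal R_T>0$ whenever $\eta_T\to0$ and $T\eta_T\to\infty$.*

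Our main result says that no schedule with $K$ buffers has a higher threshold than Algorithm 1.

**Theorem 2.** *Let $\lambda\in[-1,1)$ and $K\ge0$.*

*(a) If $\beta<\beta_K$, Algorithm 1 is convergent on $\mathcal W_\lambda$. For every $W\in\mathcal W_\lambda$, Theorem 1 applies with $\chi\ge6\delta$ and $\tau\le1+(2/\delta)^{2K}$.*

*(b) If $\beta>\beta_K$, no schedule of order at most $K$ is convergent on $\mathcal W_\lambda$. Each one fails on all sufficiently large odd rings with edge weight $S/2$.*

**The threshold for $\beta$.** For $\lambda=-1$ we have $\Theta(\psi)=\pi-\psi$, so
$$\beta_K=\cos^2\frac{\pi}{2K+2}.$$
For general $\lambda$, the number of buffers needed is $(1+o(1))\frac{\arccos\lambda}{2\sqrt{1-\beta}}$ as $\beta\to1$.

Theorem 2 also gives the exact exchange between memory and damping. A consensus step size $S$ replaces $W$ by $(1-S)I+SW\in\mathcal W_{1-2S}$, and the rings in part (b) have this form. Let $\psi=\arccos\sqrt\beta\le\frac\pi{2K+2}$. Solving (2) for $S$ shows that the supremum of the consensus step sizes that $K$ buffers make safe on all networks is
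$$\frac{\sin^2((2K+1)\psi/2)}{\cos^2(\psi/2)} .$$
As $\beta\to1$, this is $(2K+1)^2$ times the value without buffers.

**Corollary 1.** *Let $\lambda>-1$ and $\beta<\beta_K$, and treat $L$ and $f(x_0)-f^*$ as constants. There is $c=c(\beta,\lambda,K)$ such that, for all $W\in\mathcal W_\lambda$ and $T\ge c$, Algorithm 1 with a suitable $\eta$ satisfies*
$$\mathcal R_T=O\left(\frac\sigma{\sqrt{nT}}+\frac1{T^{2/3}}\Big(\frac\epsilon{1-\rho}+\frac\sigma{\sqrt{1-\rho}}+c\sigma\Big)^{2/3}+\frac c{(1-\rho)T}\right).$$

The constant $c$ grows quickly with the compression, because $\tau$ does. The next theorem shows that additional memory cannot prevent this growth of $\tau$.

**Theorem 3.** *Fix $\lambda\in[-1,1)$. Let $\tau^*(\beta)$ be the infimum of $\tau$ over all schedules, of finite or infinite order, that are convergent on $\mathcal W_\lambda$. Then*
$$\lim_{\beta\to1}\sqrt{1-\beta}\,\log\tau^*(\beta)=\frac\pi2\arccos\lambda .$$

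If the schedule may depend on the spectral gap, one buffer is enough, but the repayment time then grows with the network.

**Corollary 2.** *(a) Let $\beta<1$, $W\in\mathcal W_\lambda$ and $h=\frac{16}{(1-\rho)(1-\beta)}$. The schedule $\Gamma=\lambda+\frac{1-\lambda}{1+hp}$ satisfies the hypotheses of Theorem 1 with $\chi\ge(1-\beta)/4$ and $\tau\le1+h$.*

*(b) Let $\beta>\beta_K$. For each odd ring in Theorem 2(b), choose a schedule of order at most $K$ that is convergent on it. Then $\tau\to\infty$ as $n\to\infty$.*

**Comparison between IEFD-PSGD and DEFD-PSGD.** The guarantee for DEFD-PSGD requires unbiasedness and $\beta=O((1-\rho)^2/(1-\lambda_n)^2)$, which is $O(n^{-4})$ on a ring. Theorem 2 allows bias and reaches every $\beta<1$, with a number of buffers independent of $n$.

**Comparison between IEFD-PSGD and damped methods.** For fixed $\beta$, Corollary 1 matches the bound for uncompressed decentralized SGD (Koloskova et al., 2020). Inside the $T^{-2/3}$ term, $\sigma$ is multiplied by $(1-\rho)^{-1/2}$, against $(1-\rho)^{-1}$ for CED-EF and $(1-\rho)^{-5/2}$ for MoTEF. The $1/T$ term has the factor $(1-\rho)^{-1}$, against $(1-\rho)^{-2}$ and $(1-\rho)^{-3}$. On the other hand, those two methods need no heterogeneity bound, and their constants are polynomial in $1/(1-\beta)$.

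## 5 Numerical Examples

Table 1 evaluates (2). We report no training experiments, and the time constants in (3) are chosen for ease of proof.

**Table 1:** The threshold $\beta_K$, rounded to three decimals.

| Networks | $K=0$ | $K=1$ | $K=2$ | $K=3$ | $K=4$ |
|---|---|---|---|---|---|
| All ($\lambda=-1$) | 0 | 0.500 | 0.750 | 0.854 | 0.905 |
| Positive semidefinite ($\lambda=0$) | 0.111 | 0.768 | 0.907 | 0.951 | 0.970 |

Top-10% compression has $\beta=0.9$. This level requires exactly four buffers for all networks and two for positive semidefinite ones. At $\beta=0.99$ the numbers are 15 and 8. Necessity refers to the worst compressor at the given level, and a particular compressor may need fewer.

## 6 Conclusion

Compression errors can be repaid in full without damping the gossip step. Uniformly over networks, this takes $\Theta((1-\beta)^{-1/2})$ buffers, with exact thresholds given by (2), and a repayment time exponential in $(1-\beta)^{-1/2}$. The second fact gives a reason to prefer damping under very heavy compression. Our lower bounds concern linear time-invariant schedules shared by all nodes, and we do not decide the boundary case $\beta=\beta_K$.

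## References

A. Abdi and F. Fekri. Quantized compressive sampling of stochastic gradients for efficient communication in distributed deep learning. *AAAI*, 2020.

S. Alghunaim and K. Yuan. CED-EF: Compressed exact diffusion with error feedback for multi-agent learning. arXiv:2608.23013, 2026.

Anonymous. Compressed decentralized learning with error-feedback under data heterogeneity. Manuscript, n.d.

D. Berg Thomsen, A. Taylor, and A. Dieuleveut. A tight theory of error feedback algorithms in distributed optimization. arXiv:2605.31594, 2026.

H. W. Bode. *Network Analysis and Feedback Amplifier Design*. Van Nostrand, 1945.

C.-Y. Chen et al. ScaleCom: Scalable sparsified gradient compression for communication-efficient distributed training. *NeurIPS*, 2020.

R. Islamov, Y. Gao, and S. Stich. Towards faster decentralized stochastic optimization with communication compression. arXiv:2405.20114, 2024.

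A. Koloskova, S. Stich, and M. Jaggi. Decentralized stochastic optimization and gossip algorithms with compressed communication. *ICML*, 2019.

A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. Stich. A unified theory of decentralized SGD with changing topology and local updates. *ICML*, 2020.

X. Lian et al. Can decentralized algorithms outperform centralized algorithms? *NeurIPS*, 2017.

A. Moayedikia. Statistical inference for federated learning with compressed communication and decayed error feedback. arXiv:2612.43280, 2027.

R. Nassif, S. Vlaski, M. Carpentiero, V. Matta, and A. H. Sayed. Differential error feedback for communication-efficient decentralized learning. arXiv:2406.18418, 2024.

A. Oustaloup, F. Levron, B. Mathieu, and F. Nanot. Frequency-band complex noninteger differentiator: Characterization and synthesis. *IEEE Trans. Circuits Syst. I*, 2000.

Q. I. Rahman and G. Schmeisser. *Analytic Theory of Polynomials*. Oxford University Press, 2002.

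S. Stich, J.-B. Cordonnier, and M. Jaggi. Sparsified SGD with memory. *NeurIPS*, 2018.

H. Tang, S. Gan, C. Zhang, T. Zhang, and J. Liu. Communication compression for decentralized training. *NeurIPS*, 2018.

H. Tang, Y. Li, J. Liu, and M. Yan. ErrorCompensatedX: Error compensation for variance reduced algorithms. *NeurIPS*, 2021.

T. Vogels, S. P. Karimireddy, and M. Jaggi. PowerGossip: Practical low-rank communication compression in decentralized deep learning. arXiv:2008.01425, 2020.

J. Wu, W. Huang, J. Huang, and T. Zhang. Error compensated quantized SGD and its applications to large-scale distributed optimization. *ICML*, 2018.

G. Zames. On the input-output stability of time-varying nonlinear feedback systems, Part I. *IEEE Trans. Automat. Control*, 1966.

# Appendix

## A Proofs of Theorem 1 and Proposition 1

### A.1 Proof of Theorem 1

Stack the local vectors as the columns of $X_t,B_t,V_t,E_t$, and the stochastic gradients as $G_t$. Fix an orthonormal eigenbasis of $W$. Along an eigenvector with eigenvalue $\ell$, let $\hat X,\hat B,\hat E,\hat G$ be the generating series of $X_t-X_0,B_t,E_t,G_t$. Since $X_0W=X_0$, recursion (1) gives
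$$\hat B=-(1-\ell)\hat X-\eta\hat G+\Gamma\hat E,\qquad(1-z)\hat X=z\hat B-\hat E .$$
Put $H_\ell=\frac{1-z}{1-\ell z}$ and $D=\sum_kd_kz^k=\frac{1-z\Gamma}{1-z}$. Solving, we obtain
$$\hat B=Q_\ell\hat E-\eta H_\ell\hat G,\qquad\hat X=-\frac{\eta z}{1-\ell z}\hat G-H_\ell D\hat E .\tag{A.1}$$
Here $H_1=1$, $\|H_\ell\|_\infty=2/(1+\ell)\le\kappa$ and $\|D\|_\infty\le\tau$.

For a matrix sequence, write $\|Y\|^2=\frac1{nT}\sum_{t<T}\mathbb E\|Y_t\|_F^2$. All such norms below are finite by induction on $t$. By Parseval's identity, a causal filter multiplies this norm by at most its largest supremum norm over the eigenvalues. The compression assumption gives $\|E\|\le\sqrt\beta\|B\|$ and $\|V\|\le2\|B\|$.

Let $J_t$ have columns $\nabla f_i(x_t^i)$. Put $\bar J_t=J_t\mathbf1\mathbf1^\top/n$, $J_t^\perp=J_t-\bar J_t$ and $\Xi_t=G_t-J_t$.

First, we bound the messages. We have $\|J_0^\perp\|_F^2\le n\epsilon^2$ and $\|J_t^\perp-J_{t-1}^\perp\|_F\le L\|V_{t-1}\|_F$. On $J^\perp$, the filter $H_\ell$ takes differences and then applies $1/(1-\ell z)$, whose norm is at most $1/(1-\rho)$. Hence (A.1) gives
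$$\chi\|B\|\le\eta\Big(\kappa\sigma+\|\bar J\|+\frac{\epsilon/\sqrt T+2L\|B\|}{1-\rho}\Big).$$
Since $\eta L\le\chi(1-\rho)/4$, it follows that
$$\|E\|\le\|B\|\le\frac{2\eta}\chi\Big(\kappa\sigma+\|\bar J\|+\frac\epsilon{(1-\rho)\sqrt T}\Big).\tag{A.2}$$

Second, let $y_t=x_0-\frac\eta n\sum_{k<t}G_k\mathbf1$ and $Z_t=X_t-y_t\mathbf1^\top$. The series of $Z$ is that of $\hat X$ in (A.1), without the gradient term for $\ell=1$. The $\Xi_t$ are martingale differences, and $\|J^\perp\|\le\epsilon+L\|Z\|$. Therefore
$$\|Z\|\le\frac{\eta\sigma}{\sqrt{1-\rho^2}}+\frac{\eta(\epsilon+L\|Z\|)}{1-\rho}+\kappa\tau\|E\| .$$
Using (A.2), $\eta L\le(1-\rho)/4$ and $\sqrt T\ge2A$, we get
$$\|Z\|\le4\eta\Big(\frac\sigma{\sqrt{1-\rho}}+\frac\epsilon{1-\rho}+A\sigma+A\|\bar J\|\Big).\tag{A.3}$$

Finally, smoothness and the identity $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ give
$$\mathbb Ef(y_{t+1})\le\mathbb Ef(y_t)-\frac\eta2\mathbb E\|\nabla f(y_t)\|^2-\frac{\eta(1-\eta L)}{2n}\mathbb E\|\bar J_t\|_F^2+\frac{\eta L^2}{2n}\mathbb E\|Z_t\|_F^2+\frac{\eta^2L\sigma^2}{2n}.$$
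Sum over $t$ and use $\|\nabla f(x_t^i)\|^2\le2\|\nabla f(y_t)\|^2+2L^2\|x_t^i-y_t\|^2$:
$$\mathcal R_T+2(1-\eta L)\|\bar J\|^2\le\frac{4(f(x_0)-f^*)}{\eta T}+\frac{2\eta L\sigma^2}n+4L^2\|Z\|^2 .$$
Insert the square of (A.3). The coefficient of $\|\bar J\|^2$ on the right is $256\eta^2L^2A^2\le1$, so the left side absorbs this term. This proves (5). ∎

### A.2 Proof of Proposition 1

**Incomplete repayment.** Suppose $\Gamma(1)\neq1$. Take $f_i(x)=x_1^2/2$, with stochastic gradient $(x_1,\xi)$ for independent uniform signs $\xi$. Let $C(b)=(b_1-\sqrt\beta|b_2|,\,b_2)$.

The second coordinate is sent exactly, so the row of second coordinates of $B_t$ is
$$-\eta\Big(\xi_t+\sum_{k=1}^t\xi_{t-k}W^{k-1}(W-I)\Big).$$
Thus $c_t=\frac1{n\eta}\sum_i\mathbb E|b_{t,2}^i|$ does not depend on $\eta$. It starts at $1$, is nondecreasing by Jensen's inequality, and is bounded because $\rho<1$. Let $c_\infty\ge1$ be its limit.

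Let $\bar x_t$ be the expected network average of the first coordinate. Then $\bar x_{t+1}=(1-\eta)\bar x_t+\eta a_t$, where
$$a_t=\sqrt\beta\Big(\sum_{k<t}\gamma_kc_{t-1-k}-c_t\Big)\longrightarrow a=\sqrt\beta\,c_\infty(\Gamma(1)-1)\ne0 .$$
Start at $x_0=(a,0)$. For every $\eta\le1$ we have $\sum_{t<T}|\bar x_t-a|\le\sum_{t<T}|a_t-a|=o(T)$. By Jensen's inequality, $\liminf\mathcal R_T\ge a^2$.

**Instability.** Suppose $\sqrt\beta\|Q_\ell\|_\infty>1$. Choose $z_0$ with $0<|z_0|<1$ such that $\omega=1/(z_0Q_\ell(z_0))$ has $|\omega|<\sqrt\beta$. Identify $\mathbb R^2$ with $\mathbb C$ and let $C(b)=(1-\omega)b$. Let $(a_i)$ be a real eigenvector for $\ell$. Take $f_i(x)=|x-a_i|^2/2$, exact gradients and $x_0=0$.

Then $\nabla f(x)=x$ and $x_t^i=a_i\zeta_t$ for a scalar sequence $\zeta_t$. From (1),
$$\Phi_\eta(z)\sum_t\zeta_tz^t=\frac{\eta(1-\omega)z}{1-z},\qquad\Phi_\eta(z)=(1-\ell z)(1-\omega zQ_\ell(z))+\eta(1-\omega)z .$$
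Since $\Phi_0(z_0)=0$ and $\Phi_0(0)=1$, Hurwitz's theorem gives zeros $z_\eta\to z_0$ of $\Phi_\eta$ as $\eta\to0$.

The product $\Phi_\eta\sum_{t<T}\zeta_tz^t$ equals $\eta(1-\omega)(z+\dots+z^{T-1})$ plus terms of degree at least $T$. The coefficients of those terms have total modulus $O(\sum_{t<T}|\zeta_t|)$. Evaluating at $z_\eta$ gives $\sum_{t<T}|\zeta_t|\ge c\,\eta|z_\eta|^{-T}$ for a constant $c>0$, all small $\eta$ and all $T\ge2$. Hence $\mathcal R_T\to\infty$. ∎

## B Proof of Theorem 2

### B.1 Geometry of the stability condition

Define the *gain* $\mathcal G=\sup_{\lambda<\ell<1}\|Q_\ell\|_\infty$. By continuity in $\ell$ at each $z\ne\pm1$, it bounds $\|Q_\ell\|_\infty$ for every eigenvalue of every $W\in\mathcal W_\lambda$.

Conversely, if $\sqrt\beta\,\mathcal G>1$, then $\sqrt\beta\|Q_\ell\|_\infty>1$ on an open interval of $\ell$. The odd rings with edge weight $S/2$ belong to $\mathcal W_\lambda$, and their eigenvalues $1-S(1-\cos\frac{2\pi j}n)$ become dense in $[\lambda,1]$. By Proposition 1, a schedule fails on all large such rings unless
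$$\Gamma(1)=1\quad\text{and}\quad\mathcal G\le1/\sqrt\beta .\tag{B.1}$$

The map $p=(1-z)/(1+z)$ takes the unit disc to the right half-plane. With $\phi(p)=\Gamma(z)$ and $s=(1-\ell)/2$, we have
$$Q_\ell=\frac{\phi(p)+s+s/p}{1-s+s/p}.\tag{B.2}$$
By conjugate symmetry and continuity, $\mathcal G\le R$ is equivalent to
$$|\phi(\mathrm i\nu)+s-\mathrm is/\nu|\le R\,|1-s-\mathrm is/\nu|\qquad(\nu>0,\ 0\le s\le S).\tag{B.3}$$

Let $\mathcal E(\psi)=\{x+\mathrm iy:x^2+y^2/\sin^2\psi\le1\}$. For $R=1/\cos\psi$, the set $R\,\mathcal E(\psi)$ is the filled ellipse $\{w:|w-1|+|w+1|\le2R\}$.

**Lemma 1.** *Let $0<a<a+2\psi<\pi$. The circle with real diameter $[\cos(a+2\psi),\cos a]$ lies in $\mathcal E(\psi)$ and touches its boundary at a point below the real axis.*

*Proof.* Put $\theta=a+\psi$. The circle is $x=\cos\theta\cos\psi+\sin\theta\sin\psi\cos t$, $y=\sin\theta\sin\psi\sin t$. Expanding gives
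$$x^2+\frac{y^2}{\sin^2\psi}=1-(\sin\theta\cos\psi\cos t-\cos\theta\sin\psi)^2 .$$
The square vanishes when $\cos t=\tan\psi\cot\theta$. This number lies in $(-1,1)$ because $\psi<\theta<\pi-\psi$. ∎

**Lemma 2.** *Let $R\ge1$, $0<\delta\le\frac12$ and $-1\le g\le R(1-S)-S$. Suppose that*

*(i) for $0<\nu\le\delta$, $\phi(\mathrm i\nu)$ is within $\delta$ of $\{w:|w-1|+|w+1|\le2R\}$;*

*(ii) for $\nu\ge\delta$, $|\phi(\mathrm i\nu)-g|\le\delta^2/\nu$.*

*Then $\mathcal G\le R(1+6\delta)$.*

*Proof.* Let $\nu\le\delta$ and $\mu=s/\nu$, so that $s\le\delta\mu$. For $w$ in the ellipse, Ptolemy's inequality for the points $w,1,\mathrm i\mu,-1$ gives $|w-\mathrm i\mu|\le R\sqrt{1+\mu^2}$. So the numerator in (B.2) has modulus at most $(R+2\delta)\sqrt{1+\mu^2}$. The denominator has modulus at least $(1-\delta)\sqrt{1+\mu^2}$. The ratio is at most $R(1+6\delta)$.

Let $\nu\ge\delta$. Since $|g+s|\le R(1-s)$ for $0\le s\le S$, replacing $\phi$ by $g$ in (B.2) gives modulus at most $R$. By the Cauchy–Schwarz inequality, $|1-s-\mathrm is/\nu|\ge(1+\nu^2)^{-1/2}$. The replacement therefore changes (B.2) by at most $\delta^2\sqrt{1+\nu^2}/\nu\le2\delta$. ∎

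**Lemma 3.** *Suppose $\mathcal G\le R=1/\cos\psi$, where $0<\psi<\pi/2$. Put $u=\phi/R$ and $\Theta=\Theta(\psi)$. For $\nu>0$ write $u(\mathrm i\nu)=x-\mathrm iy$. Then*

*(i) $|u|\le1$ on the closed right half-plane, and $u(\infty)\le\cos\Theta$;*

*(ii) $x^2+y^2+2\mu y\cos\psi\le1+\mu^2\sin^2\psi$ for $0\le\mu\le S/\nu$;*

*(iii) if $x\ge\cos\Theta$ and $y>0$, then $u(\mathrm i\nu)\in\mathcal E(\psi)$.*

*Proof.* (i) Take $s=0$ in (B.3) and apply the maximum principle. Then take $s=S$ and let $\nu\to\infty$, noting that $R\cos\Theta=R(1-S)-S$.

(ii) Take $s=\mu\nu/(1+\mu\nu)\le S$, so that $s/\nu=(1-s)\mu$. Then $\phi-\mathrm i\mu=(\phi+s-\mathrm is/\nu)-s(1+\mathrm i\mu)$. By (B.3),
$$|\phi-\mathrm i\mu|\le(R(1-s)+s)\sqrt{1+\mu^2}\le R\sqrt{1+\mu^2}.$$
Square and divide by $R^2$.

(iii) Here $Rx+S\ge R(1-S)\ge0$. So (B.3) with $s=S$ forces $Ry+S/\nu\le RS/\nu$, that is, $y\le(1-\cos\psi)S/\nu$. Hence $\mu=y\cos\psi/\sin^2\psi$ is at most $S/\nu$. With this $\mu$, part (ii) reads $x^2+y^2/\sin^2\psi\le1$. ∎

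### B.2 Proof of part (a)

We apply Lemma 2 to (4) with $R=1/\cos\psi_K$ and $g=g_K$. By (2), $g_K=R(1-S)-S\ge-1$. The weights $g_{j-1}-g_j$ are positive and sum to $1-g_K\le2$. For $K=0$ we have $\phi\equiv1$, and both conditions hold trivially. Let $K\ge1$.

Condition (ii) holds because $|\phi(\mathrm i\nu)-g_K|\le2/(h_K\nu)=\delta^2/(2\nu)$.

For condition (i), fix $\nu$. Consecutive $h_j$ have ratio $(2/\delta)^2$. So there is $j\in\{1,\dots,K\}$ with $h_l\nu\ge2/\delta$ for $l<j$ and $h_l\nu\le\delta/2$ for $l>j$. The factor $1/(1+\mathrm ih_l\nu)$ is within $\delta/2$ of $0$ for $l<j$, and within $\delta/2$ of $1$ for $l>j$. Hence $\phi(\mathrm i\nu)$ is within $\delta$ of
$$g_j+\frac{g_{j-1}-g_j}{1+\mathrm ih_j\nu}.$$
This point is on the circle with diameter $[g_j,g_{j-1}]$, which lies in $R\,\mathcal E(\psi_K)$ by Lemma 1.

Therefore $\sqrt\beta\,\mathcal G\le(1-12\delta)(1+6\delta)\le1-6\delta$, so $\chi\ge6\delta$. Moreover, $\Gamma(1)=1$ and $\gamma_k\ge0$ for $k\ge1$. It follows that
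$$\tau=1+\Gamma'(1)=1+\tfrac12\sum_j(g_{j-1}-g_j)h_j\le1+(2/\delta)^{2K}.$$
Theorem 1 now gives convergence. ∎

### B.3 Proof of part (b)

Let a schedule of order at most $K$ satisfy (B.1), and put $\psi=\arccos\sqrt\beta$. We show that $\Theta(\psi)\le(2K+1)\psi$. This means $\psi\ge\psi_K$, that is, $\beta\le\beta_K$. We use the notation of Lemma 3.

**Step 1: a sequence of angles.** The rational function $u$ has no pole in the closed right half-plane or at infinity. After multiplying its numerator and denominator by a power of $1+p$, we can write $u=P/q$. Here $P$ and $q$ are real, $\deg P\le\deg q=K$, $q(0)>0$, and all zeros of $q$ have negative real part.

For $-1<t<1$, the polynomial $q-tP$ has the same properties as $q$, since $|u|\le1$. A real polynomial with these properties has positive coefficients. Thus $q_k>0$ and $c_k:=P_k/q_k\in[-1,1]$ for $0\le k\le K$. Define
$$\theta_k=\min\{\arccos c_k,\Theta\},\qquad\Delta_k=\theta_{k+1}-\theta_k .$$
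Since $c_0=u(0)=\cos\psi$ and $c_K=u(\infty)\le\cos\Theta$, we have $\theta_0\le\psi$ and $\theta_K=\Theta$.

It suffices to prove $\sum_k\Delta_k\le2K\psi'$ for every $\psi'>\psi$. If $2\psi'\ge\Theta$, this holds term by term. So assume $2\psi'<\Theta$. We will show that large forward steps $\Delta_k$ are offset by large backward steps.

**Step 2: a point that $u$ cannot wind around.** Fix $a\in(0,\Theta-2\psi')$ such that neither $a$ nor $a+2\psi'$ equals any $\theta_k$. By Lemma 1, the lower semicircle on $[\cos(a+2\psi'),\cos a]$ contains a nonreal boundary point $\zeta$ of $\mathcal E(\psi')$. Then $\zeta\notin\mathcal E(\psi)$ and $\operatorname{Re}\zeta>\cos\Theta$. By Lemma 3(iii), the curve $u(\mathrm i\nu)$, $0\le\nu\le\infty$, avoids the closed vertical ray going down from $\zeta$.

Let $\operatorname{Arg}$ take values in $(-\pi/2,3\pi/2)$, so that $\operatorname{Arg}(u(\mathrm i\nu)-\zeta)$ is continuous. Put $\varphi_k=\operatorname{Arg}(c_k-\zeta)+k\pi/2$ and
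$$\Pi(\nu)=q(\mathrm i\nu)\big(u(\mathrm i\nu)-\zeta\big)=\sum_{k=0}^Kq_k|c_k-\zeta|\,e^{\mathrm i\varphi_k}\nu^k .$$
As $\nu$ runs from $0$ to $\infty$, the argument of $q(\mathrm i\nu)$ runs from $0$ to $K\pi/2$. Hence a continuous argument of $\Pi$ runs from $\varphi_0$ to $\varphi_K$.

**Step 3: Descartes' rule.** For real $c$, $\operatorname{Arg}(c-\zeta)$ lies in $(0,\pi)$ and is strictly decreasing in $c$. Let $\alpha$ be its value at $\cos a$. By Thales' theorem, its value at $\cos(a+2\psi')$ is $\alpha+\pi/2$.

Fix $j\in\{0,1\}$. Put $\vartheta=\alpha+j\pi/2$ and $M_k=\lfloor(\varphi_k-\vartheta)/\pi\rfloor$. By the choice of $a$, no $\varphi_k-\vartheta$ is a multiple of $\pi$, and for integers $r$,
$$M_k=\begin{cases}r-1+\mathbb 1[\theta_k>a],&k-j=2r,\\ r-1+\mathbb 1[\theta_k>a+2\psi'],&k-j=2r-1.\end{cases}$$
This determines the increments $M_{k+1}-M_k$:

- If $k-j$ is even, the increment is $0$, $1$ or $2$. It is $2$ exactly when $\theta_k<a<\theta_{k+1}-2\psi'$.
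- If $k-j$ is odd, the increment is $-1$, $0$ or $1$. It is $-1$ exactly when $\theta_{k+1}<a<\theta_k-2\psi'$.

Let $I_v$ be the number of increments equal to $v$. By Step 2, the real polynomial $\operatorname{Im}(e^{-\mathrm i\vartheta}\Pi(\nu))$ has at least $M_K-M_0=2I_2+I_1-I_{-1}$ positive zeros. Its $k$-th coefficient has sign $(-1)^{M_k}$, so its coefficients change sign $I_1+I_{-1}$ times. By Descartes' rule, the number of positive zeros is at most the number of sign changes. Hence $I_2\le I_{-1}$. Adding the cases $j=0$ and $j=1$ gives
$$\#\{k:\theta_k<a<\theta_{k+1}-2\psi'\}\le\#\{k:\theta_{k+1}<a<\theta_k-2\psi'\}.$$

**Step 4: integration.** This holds for all but finitely many $a\in(0,\Theta-2\psi')$, and all the intervals involved lie in that range. Integrating over $a$ gives
$$\sum_k(\Delta_k-2\psi')^+\le\sum_k(-\Delta_k-2\psi')^+\le\sum_k(2\psi'-\Delta_k)^+ .$$
Therefore $\sum_k(\Delta_k-2\psi')\le0$, as required. ∎

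## C Proof of Theorem 3

Put $\psi=\arccos\sqrt\beta$. As $\beta\to1$, both $\psi$ and $\tan\psi$ are asymptotic to $\sqrt{1-\beta}$.

### C.1 Lower bound

Consider a convergent schedule with $\tau<\infty$. It satisfies (B.1), so Lemma 3 applies with $R=1/\cos\psi$. Since $|u(0)|<1$, the maximum principle gives $|u|<1$ in the open right half-plane. The principal branch $w=\arccos u$ is therefore bounded and analytic there. It is continuous up to the boundary and real for $p>0$.

Write $w(\mathrm i\nu)=\theta+\mathrm ib$. Lemma 3(ii) becomes
$$\sinh^2b+2\mu\cos\psi\sin\theta\sinh b\le\sin^2\theta+\mu^2\sin^2\psi\qquad(0\le\mu\le S/\nu).$$
If $b>0$, the case $\mu=0$ shows that $\sin\theta>0$. Taking $\mu=\min\{\sin\theta/\sin\psi,\,S/\nu\}$ then gives $\sinh b\le\sin\theta/(\mu\cos\psi)$. In all cases,
$$b\le\tan\psi+R\nu/S .$$

Consider $\Psi(p)=w(p)-\frac2\pi\tan\psi\log p-Rp/S$ on the first quadrant. Its imaginary part is harmonic and bounded above. It vanishes on the positive real axis and is nonpositive on the positive imaginary axis. The maximum principle for functions bounded above allows the two exceptional boundary points $0$ and $\infty$, so $\operatorname{Im}\Psi\le0$ throughout. By the Cauchy–Riemann equations, $\Psi'(p)\le0$ for $p>0$. Comparing $p=\psi$ with $p=\psi/\tau$ gives
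$$\frac2\pi\tan\psi\,\log\tau\ge w(\psi)-w(\psi/\tau)-\frac{R\psi}S .\tag{C.1}$$

We now bound the two values of $w$. The maximum principle gives $|Q_\ell|\le R$ for real $p>0$. Letting $s\to S$ in (B.2) yields
$$u(\psi)\le\cos\Theta+\frac{1-\cos\psi}{\psi}=\lambda+o(1).$$
For $0<p<1$ we have $|1-z\Gamma(z)|=(1-z)|D(z)|\le2p\tau$. Hence $u(\psi/\tau)\ge(1-2\psi)\cos\psi$ when $\psi<1/2$. Both estimates are uniform over schedules. So the right side of (C.1) is at least $\arccos\lambda-o(1)$, which proves the lower bound.

### C.2 Upper bound

For small $\psi$, put
$$a=\psi-\psi^2,\qquad\delta=\psi^4,\qquad h_0=\delta^{-2},\qquad h=h_0\exp\Big(\frac{\pi\arccos\lambda}{2a}\Big),$$
and define
$$\phi(p)=\cos\Big(\frac{2a}\pi\log\frac{1+hp}{1+h_0p}\Big).\tag{C.2}$$

In terms of $z$, the fraction is $\frac{(h+1)-(h-1)z}{(h_0+1)-(h_0-1)z}$. Its numerator and denominator have positive real part on $|z|\le r:=1+1/h$. So $\Gamma$ is analytic on this closed disc, with real coefficients, $|\Gamma|\le\cosh2a$ and $\Gamma(1)=1$. In particular, $\Gamma$ is a schedule.

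On $|z|=r$ we have $|D(z)|=O(1/|1-z|)$, and the mean of $|1-z|^{-2}$ is $1/(r^2-1)$. The Cauchy–Schwarz inequality and Parseval's identity give
$$\tau\le\Big(\sum_kd_k^2r^{2k}\Big)^{1/2}\Big(\sum_kr^{-2k}\Big)^{1/2}=O(h).$$

We apply Lemma 2 with $R=\cosh a$ and $g=\lambda=1-2S$. At $p=\mathrm i\nu$, the argument $w$ of the cosine in (C.2) has $0\le\operatorname{Im}w\le a$. The identity $|\cos w-1|+|\cos w+1|=2\cosh\operatorname{Im}w$ gives condition (i). Also,
$$|w-\arccos\lambda|=\frac{2a}\pi\Big|\int_{1/h}^{1/h_0}\frac{dt}{t+\mathrm i\nu}\Big|\le\frac{2a}{\pi}\cdot\frac{\delta^2}{\nu}.$$
On the strip $|\operatorname{Im}w|\le a$ we have $|\sin w|\le\cosh a$, so condition (ii) holds for small $a$. Hence
$$\sqrt\beta\,\mathcal G\le(1+6\delta)\cos\psi\cosh a=1-\psi^3+O(\psi^4)<1 .$$
By Theorem 1 the schedule is convergent on $\mathcal W_\lambda$, and
$$\log\tau\le\frac{\pi\arccos\lambda}{2\psi}+O\Big(\log\frac1\psi\Big).\qquad∎$$

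## D Proofs of the Corollaries

**Corollary 1.** We have $\kappa\le2/(1+\lambda)$. So Theorem 2(a) bounds $A$ and $1/\chi$ in terms of $\beta,\lambda,K$ alone. Let $U$ be the last bracket in (5). Take $\eta$ to be the minimum of $\sqrt{n/(\sigma^2T)}$, $(UT)^{-1/3}$ and the largest value allowed in Theorem 1, and substitute into (5). ∎

**Corollary 2(a).** The values $\phi(\mathrm i\nu)$ lie on the circle with diameter $[\lambda,1]$, so $\|Q_1\|_\infty\le1$. Every other eigenvalue has $(1-\rho)/2\le s\le S$, and hence $|\lambda+s|\le1-s$. Since $|\phi(\mathrm i\nu)-\lambda|\le2/(h\nu)$, formula (B.2) gives
$$|Q_\ell|\le1+\frac2{hs}\le1+\frac{1-\beta}4 .$$
As $1-\sqrt\beta\ge(1-\beta)/2$, we get $\chi\ge(1-\beta)/4$. Finally, $\tau=1+(1-\lambda)h/2\le1+h$. ∎

**Corollary 2(b).** Suppose $\tau$ stays bounded along a subsequence. Pass to a further subsequence on which every $d_k$ converges. By Fatou's lemma the limit is absolutely summable, so $\gamma_k=d_k-d_{k+1}$ defines a schedule $\Gamma$ with $\Gamma(1)=1$. The chosen schedules converge to $\Gamma$ locally uniformly in the open unit disc. Normalizing the coefficients of their numerators and denominators and passing to a limit shows that $\Gamma$ has order at most $K$.

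By Proposition 1 and the maximum principle, each chosen schedule satisfies $|Q_\ell(z)|\le1/\sqrt\beta$ for $|z|<1$ and every eigenvalue $\ell<1$ of its ring. These eigenvalues become dense in $[\lambda,1]$, so $\Gamma$ satisfies (B.1). Appendix B.3 then gives $\beta\le\beta_K$, a contradiction. ∎
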